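# Similarity Matching Networks: Convergence in Logarithmic Time from Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The similarity matching network computes a principal subspace through coupled neural, anti-Hebbian and Hebbian dynamics. Centorrino, Bullo and Russo showed, assuming two conjectures, that its slow limit converges from almost every initial condition. Their result does not say how long convergence takes. We bound this time for the slow limit and for the coupled network with finite time-scale separation. Suppose that the principal subspace is unique. From any bounded, sufficiently spread random initialization, the noiseless dynamics reach accuracy $\varepsilon$ with probability $1-\delta$ in time $O(\log(d/(\delta\varepsilon)))$, where $d$ is the number of state variables. This order is optimal. The implied constant does not depend on the input dimension or the number of samples, but our bound on it is exponential in a polynomial of the other parameters. It becomes polynomial, for every initial state in a bounded set, if the feedforward synapses receive weak intermittent noise. Both conjectures and almost sure convergence without an eigengap follow as by-products.

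## 1 Introduction

Similarity matching seeks low-dimensional outputs whose inner products reproduce those of the inputs. Pehlevan, Hu, Sengupta and Chklovskii [2, 3] derived from this objective a network with Hebbian feedforward and anti-Hebbian lateral synapses. They also determined the linear stability of its equilibria.

Global results are more recent. Centorrino, Bullo and Russo [1] formulated a continuous-time network with three time scales and analyzed its levels one at a time. Their final step [1, Theorem 3] is almost sure convergence of the slow flow that remains when the two faster levels are at equilibrium. It assumes that full rank is preserved and that non-optimal stationary points are strict saddles or maxima [1, Conjectures 1 and 2]. Lipshutz and Lipshutz [4] proved almost sure convergence for a related model, with instantaneous neurons and equal synaptic time scales. Neither theorem bounds the convergence time.

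Such a bound does not follow from almost sure convergence. Randomly initialized gradient descent can spend a time exponential in the dimension near strict saddles [5], and the usual remedy is to inject noise [6]. Noiseless bounds are known for some other low-rank dynamics [7, 8], through arguments specific to those dynamics.

The contributions of this paper are the following.

1. We prove that the coupled network and its slow flow converge from random initialization, without noise, in time logarithmic in the dimension, the inverse failure probability and the inverse accuracy (Theorem 1). The initialization need not be small, centered or Gaussian.
2. We prove a lower bound of the same order (Theorem 2).
3. We show that weak intermittent noise in the feedforward synapses makes all constants polynomial and removes the need for a random start (Theorem 3).
4. We deduce [1, Theorem 3] unconditionally, extend it to the coupled network, and prove both conjectures (Theorem 4).

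Three ingredients come from earlier work. Our Lyapunov function adapts the combination of kinetic energy and payoff due to Seung, Richardson, Lagarias and Hopfield [9, 10]. Comparing two trajectories to show that the set stuck near a saddle is thin is an idea of Jin et al. [6], whose perturbation scheme also underlies Theorem 3. Certifying instability by an indefinite quadratic form is classical; see, e.g., [11]. The new step is a form that remains valid along arbitrarily long intervals of small dissipation, with constants independent of the dimension.

Section 2 fixes notation, and Sections 3 and 4 recall the problem and the dynamics. Section 5 states the results and Section 6 concludes. The appendices contain the proofs.

## 2 Mathematical Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, also for tuples of matrices. The operator norm is $\|\cdot\|$, and $\preceq$ is the order on symmetric matrices. Scalar functions act on symmetric matrices through their eigenvalues, and $x_+=\max(x,0)$.

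### 2.1 Diffuse Random Vectors and Thin Sets

**Definition 1** (Diffuse random vector). A random vector $z\in\mathbb R^d$ is *$\sigma$-diffuse* if
$$|\mathbb P(z+u\in E)-\mathbb P(z\in E)|\le |u|/\sigma$$
for every $u\in\mathbb R^d$ and every Borel set $E$.

**Lemma 1** (Thin sets). *Let $E$ be a Borel subset of a ball $\mathcal B\subset\mathbb R^d$ of radius $s$. If every line parallel to some fixed direction meets $E$ in a set of length at most $w$, then $\operatorname{vol}E\le\sqrt d\,(w/s)\operatorname{vol}\mathcal B$.*

This follows from Fubini's theorem, since the volumes of the unit balls in dimensions $d-1$ and $d$ have ratio at most $\sqrt d$. Taking $E=\mathcal B\setminus(\mathcal B+u)$ shows that the uniform law on $\mathcal B$ is $(s/\sqrt d)$-diffuse. A Gaussian vector with covariance $\succeq\sigma^2I$ is $\sigma$-diffuse.

## 3 Similarity Matching

Let $X\in\mathbb R^{n\times T}$ be the nonzero input matrix and $Y\in\mathbb R^{m\times T}$ the output matrix, with $1\le m<\min(n,T)$. Both are those of [1] divided by $\sqrt T$. The covariance $C_X=XX^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Fix orthonormal singular vectors satisfying $Xv_j=\sqrt{\lambda_j}\,x_j$ and $X^\top x_j=\sqrt{\lambda_j}\,v_j$. Put
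$$G=X^\top X,\qquad \Gamma=G-Y^\top Y .$$

The similarity matching cost is $|\Gamma|^2$. By the Eckart–Young theorem its minimum is $\sum_{j>m}\lambda_j^2$. We work with the excess cost
$$f(Y)=\tfrac14\Big(|\Gamma|^2-\sum_{j>m}\lambda_j^2\Big)=\tfrac14|YY^\top|^2-\tfrac12\langle YG,Y\rangle+\tfrac14\sum_{j\le m}\lambda_j^2, \tag{1}$$
whose gradient is $\nabla f=-Y\Gamma$.

## 4 The Similarity Matching Network and Its Slow Limit

In these units the dynamics of [1] are
$$\tau_Y\dot Y=WX-MY,\qquad \tau_M\dot M=YY^\top-M,\qquad \tau_W\dot W=YX^\top-W, \tag{2}$$
where $W\in\mathbb R^{m\times n}$ and $M\in\mathbb R^{m\times m}$ is symmetric. In terms of the parameters of [1], $\tau_Y=T\varepsilon_1\varepsilon_2/4$, $\tau_M=\varepsilon_2/2$ and $\tau_W=1/4$. We study two systems.

**The network.** Here $\tau_Y,\tau_M>0$, and the state is $z=(Y,M,W)$ with $M\succeq0$. We assume
$$\tau_M<\tau_*:=\tau_W+\tau_Y/\lambda_1. \tag{3}$$
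This holds for every $\varepsilon_1>0$ when $\varepsilon_2\le1/2$, which covers all the pairs simulated in [1]. The covariance may be singular. Let $Z_R=\{z:|z|\le R,\ M\succeq0\}$.

**The slow flow.** Here $\tau_Y=\tau_M=0$ and $C_X\succ0$. The state is a matrix $z=W$ of rank $m$. The first two equations of (2) hold with $M=(WC_XW^\top)^{1/3}$ and $Y=M^{-1}WX$, and the third becomes
$$\dot W=-4W+4(WC_XW^\top)^{-1/3}WC_X. \tag{4}$$
This is the system of [1, Theorem 3], the gradient flow of $S_3(W)=2|W|^2-3|(WC_XW^\top)^{1/3}|^2$. Let $Z_R=\{W:|W|\le R,\ WW^\top\succeq R^{-2}I\}$.

In both cases $d$ denotes the dimension of the state space, and the sets $Z_R$ exhaust that space. Let $\mathcal M$ be the set of equilibria with $f(Y)=0$. At these points $W=U\operatorname{diag}(\lambda_1,\dots,\lambda_m)[x_1,\dots,x_m]^\top$ for an orthogonal $U$ and a choice of leading eigenvectors.

### 4.1 The Core Ideas in the Single-Neuron Case

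For $m=1$, the coordinates $w_j=Wx_j$ of (4) satisfy $\dot w_j=4(\lambda_j/M-1)w_j$. Each ratio $w_j/w_1$ therefore decays at rate $4(\lambda_1-\lambda_j)/M$. The slowly converging initial states form a thin slab around the invariant hyperplane $w_1=0$.

For $m\ge2$, the analogous hypersurface $\det[w_1,\dots,w_m]=0$ is not invariant. For instance, if $m=2$ and $w_1=w_2=u$, the determinant has derivative $4(\lambda_1-\lambda_2)\det[M^{-1}u,u]$. We will show that the slowly converging states form a thin set without locating them.

## 5 Main Results

All theorems below apply to both systems. They are proved in Appendix B.

**Informal statement.** *The fraction of initial states that have not approached the principal subspace by time $t$ decays exponentially in $t$. The rate of decay does not depend on the input dimension or the number of samples.*

The argument has three steps. First, total dissipation is bounded, so among boundedly many consecutive windows $[u,Ku]$ there is one in which very little energy is dissipated. Second, the spectrum of $M$ is almost constant during such a window, however long it is. Away from the optimum this yields a persistent expanding cone. Third, if $K$ is large, expansion during $[u,Ku]$ exceeds any contraction during $[0,u]$, so the corresponding initial states form a thin set.

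**Constants.** If $\lambda_m>\lambda_{m+1}$, let $\Delta=\lambda_m-\lambda_{m+1}$. Otherwise let $\Delta>0$ be any number such that no $\lambda_j$ lies in $(\lambda_m-\Delta,\lambda_m)$. Let $p\ge2$ be an upper bound for

- $m$, $R$, $\lambda_1^{\pm1}$ and $\Delta^{-1}$;
- $\tau_Y^{\pm1}$, $\tau_M^{\pm1}$ and $(\tau_*-\tau_M)^{-1}$, in the case of the network;
- $\lambda_n^{-1}$, in the case of the slow flow.

A *constant* is a number that depends only on $p$ and lies between $p^{-k}$ and $p^k$ for an absolute $k$. The letters $c$ and $C$ denote small and large constants, which may change between occurrences. For fixed $p$, they do not depend on $n$, $T$ or any other eigenvalue gap.

We say that a trajectory *settles by time $t_*$* if there is $z_\infty\in\mathcal M$ such that
$$|z(t)-z_\infty|\le e^{-c(t-t_*)}\qquad\text{for all }t\ge t_*,$$
where $c$ is the constant of Lemma 4.

### 5.1 Convergence Time from Random Initialization

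**Theorem 1** (Logarithmic convergence time). *Assume $\lambda_m>\lambda_{m+1}$. Let $z_0$ be $\sigma$-diffuse and let $\delta\in(0,1)$. The probability that $z_0\in Z_R$ and its trajectory fails to settle by time*
$$t_*=e^{C}\log\frac{\sqrt d+1/\sigma}{\delta}$$
*is at most $\delta$.*

In particular, suppose that $z_0$ is uniform on any ball of radius $s\le1$ in $Z_R$. The ball may be centered at a saddle. With probability at least $1-\delta$, accuracy $\varepsilon$ is reached by time
$$e^C\log\frac{d}{s\delta}+C\log\frac1\varepsilon .$$
None of the four logarithms can be improved.

**Theorem 2** (Matching lower bound). *Assume $\lambda_m>\lambda_{m+1}$. Let $z_0$ be uniform on a ball of radius $s\le1$ in $Z_R$ whose center satisfies $Wx_1=0$ and $Yv_1=0$. If $s/\sqrt d\le c$, $0<\varepsilon\le c$ and $0<\delta\le1/2$, then with probability greater than $\delta$,*
$$\operatorname{dist}(z(t),\mathcal M)>\varepsilon\qquad\text{for all }0\le t\le c\log\frac{d}{s\delta\varepsilon}.$$

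For the network, the unit ball centered at $(0,I_m,0)$ qualifies for all data. For large $d$, the convergence time from this initialization is therefore $\Theta(\log(d/(\delta\varepsilon)))$.

### 5.2 Polynomial Constants under Weak Synaptic Noise

The factor $e^C$ comes from the geometric growth of the windows. With noise, windows of equal length suffice.

**Theorem 3** (Polynomial bound from every initial state). *Assume $\lambda_m>\lambda_{m+1}$. There is an integer constant $N$ with the following property. Let $z_0\in Z_R$, $0<s\le c$, $\delta\in(0,1)$ and $\ell\ge C\log(n/(s\delta))$. At each of the times $0,\ell,\dots,(N-1)\ell$, add to $W$ an independent matrix drawn uniformly from the centered ball of radius $s$. Then the trajectory settles by time $N\ell$ with probability at least $1-\delta$.*

### 5.3 Almost Sure Convergence and the Two Conjectures

The next result needs no gap between $\lambda_m$ and $\lambda_{m+1}$.

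**Theorem 4** (Unconditional convergence).

1. *Every trajectory exists for all $t\ge0$ and converges to an equilibrium. For almost every initial state, the limit lies in $\mathcal M$.*
2. *The slow flow preserves full rank.*
3. *The global minimizers of $S_3$ are the points of $\mathcal M$ for the slow flow. At every other full-rank stationary point, the Hessian of $S_3$ has a negative eigenvalue.*

Parts 2 and 3 establish Conjectures 1 and 2 of [1]. For the model with instantaneous neurons, the instability of non-principal equilibria was shown in [3].

## 6 Conclusion

We have strengthened the conditional almost sure convergence of [1] to an unconditional bound on the convergence time. The bound has optimal order in the dimension, the failure probability and the accuracy, and it covers the coupled network.

We do not know whether the factor $e^C$ in Theorem 1 can be made polynomial without noise. Our constants for the network also deteriorate as $\tau_Y$ or $\tau_M$ tends to zero. In particular, the intermediate model $\tau_Y=0<\tau_M$ of [3, 4] is not covered.

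## Appendix A. Instrumental Results

Write either system as $\dot z=F(z)$, and set $J=DF$ and $r=|F|$. The notation $O(x)$ stands for a term of norm at most $Cx$. The eigenvalues of $M$ are $\mu_1\ge\dots\ge\mu_m$.

For a tangent vector $\xi$, let $\xi_Y,\xi_M,\xi_W$ be the derivatives of $Y,M,W$ in the direction $\xi$. Differentiating (2) gives
$$\begin{aligned}
\tau_Y(J\xi)_Y&=\xi_WX-M\xi_Y-\xi_MY,\\
\tau_M(J\xi)_M&=\xi_YY^\top+Y\xi_Y^\top-\xi_M,\\
\tau_W(J\xi)_W&=\xi_YX^\top-\xi_W .
\end{aligned} \tag{5}$$
For the slow flow, the first two left-hand sides are zero.

### A.1 Invariant Sets

**Lemma 2.** *There are a constant $b_0\ge1$ and increasing compact forward invariant sets $\Omega_b$, $b\ge b_0$, with $Z_R\cup\mathcal M\subset\Omega_{b_0}$ and the following properties.*

1. *On $\Omega:=\Omega_{2b_0}$ we have $|Y|,|M|,|W|\le C$ and $M\succeq0$. For the slow flow, $M\succeq cI$.*
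2. *If $b\le2b_0$, adding to $W$ a matrix of norm at most $s\le c$ maps $\Omega_b$ into $\Omega_{b+Cs}$.*

*Proof.* For the network, variation of constants in (2) shows that $M\succeq0$ is preserved, as in [1]. Put $a=2\lambda_1+1$ and $E=\tau_Y|Y|^2+\tau_W|W|^2+\tau_M|M-aI|^2$. Then
$$\begin{aligned}
\tfrac12\dot E&=2\langle WX,Y\rangle-|W|^2-a|Y|^2-\langle M-aI,M\rangle\\
&\le-\tfrac12|W|^2-|Y|^2-\tfrac12|M-aI|^2+\tfrac12ma^2\le-cE+C .
\end{aligned}$$
Take $\Omega_b=\{M\succeq0,\ E\le b^2\}$ with $b_0$ large. Property 2 holds because $\sqrt E$ is $C$-Lipschitz.

For the slow flow, let $H=WC_XW^\top=M^3$. If $u$ is a unit eigenvector of $M$ with eigenvalue $\mu$, then
$$\tau_Wu^\top\dot Hu=2\mu^{-1}u^\top WC_X^2W^\top u-2\mu^3\in\big[2\mu^2(\lambda_n-\mu),\ 2\mu^2(\lambda_1-\mu)\big].$$
So $\mu_m$ increases whenever it is below $\lambda_n$, and $\mu_1$ decreases whenever it is above $\lambda_1$. Take $\Omega_b=\{b^{-2}I\preceq H\preceq b^2I\}$ with $b_0$ large. Property 1 follows from $|W|^2\le\operatorname{tr}H/\lambda_n$ and $YY^\top=M$. Property 2 holds because the singular values of $WX$ are $\sqrt{\lambda_1}$-Lipschitz in $W$. ∎

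The maps $F$ and $f$, and the maps $V$, $\Phi$ and $B$ defined below, are built from products of $Y,M,W,X$ and, for the slow flow,
$$H^{-1/3}=\frac{\sqrt3}{2\pi}\int_0^\infty u^{-1/3}(H+uI)^{-1}\,du .$$
The data enter their estimates only through $\|X\|=\sqrt{\lambda_1}$; for $f$, use the last expression in (1). Hence these maps and their first three derivatives are bounded by $C$ in operator norm on a $c$-neighborhood of $\Omega$. In particular, they and their first two derivatives are $C$-Lipschitz on $\Omega$.

### A.2 A Lyapunov Function

Set
$$\rho=\frac{2}{\tau_M+\tau_*},\qquad \chi=1-\rho\tau_M=\rho\tau_*-1,\qquad \beta=\frac{\rho\tau_Y}{\lambda_1}.$$
By (3), $\chi\ge c$. Define the quadratic forms
$$\begin{aligned}
\mathcal A_z(\xi)&=\tfrac12\tau_Y|\xi_Y|^2+\tfrac12\tau_W(\chi+\beta)|\xi_W|^2+\tfrac14\tau_M\chi|\xi_M|^2,\\
\mathcal D_z(\xi)&=\langle M\xi_Y,\xi_Y\rangle+\chi|\xi_W|^2+\tfrac12\chi|\xi_M|^2+\beta\big(\lambda_1|\xi_Y|^2-2\langle\xi_WX,\xi_Y\rangle+|\xi_W|^2\big).
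\end{aligned}$$
The last bracket is at least $(\sqrt{\lambda_1}|\xi_Y|-|\xi_W|)^2$. Thus both forms are at least $c|\xi|^2$ on $\Omega$, for both systems. Let
$$V(z)=\rho f(Y)+\mathcal A_z(F(z)).$$
Then $V\ge0$, and $\mathcal M=\{V=0\}$.

**Lemma 3.** *The identity $DV[F]=-\mathcal D_z(F)$ holds in a neighborhood of $\Omega$. On $\Omega$,*
$$\dot V\le-cr^2,\qquad cr^2\le V-\rho f\le Cr^2,\qquad |Y\Gamma|+|YY^\top-M|+|\nabla V|\le Cr. \tag{6}$$

*Proof.* Substituting $YX^\top=W+\tau_W\dot W$ and $YY^\top=M+\tau_M\dot M$ gives
$$Y\Gamma=\tau_Y\dot Y+\tau_W\dot WX-\tau_M\dot MY. \tag{7}$$
Write $a_1=\langle\dot WX,\dot Y\rangle$ and $a_2=\langle\dot MY,\dot Y\rangle$. By (7) and the time derivative of (2),
$$\begin{aligned}
\dot f&=-\tau_Y|\dot Y|^2-\tau_Wa_1+\tau_Ma_2, &
\tfrac{d}{dt}\tfrac12\tau_Y|\dot Y|^2&=a_1-a_2-\langle M\dot Y,\dot Y\rangle,\\
\tfrac{d}{dt}\tfrac12\tau_W|\dot W|^2&=a_1-|\dot W|^2, &
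\tfrac{d}{dt}\tfrac14\tau_M|\dot M|^2&=a_2-\tfrac12|\dot M|^2 .
\end{aligned}$$
Add these with weights $\rho$, $1$, $\chi+\beta$ and $\chi$. The coefficient of $a_2$ is $0$, that of $a_1$ is $2\beta$, and $\rho\tau_Y=\beta\lambda_1$. This proves the identity. The estimates follow from it, from (2) and (7), and from the definition of $V$. ∎

### A.3 Convergence near the Optimum

**Lemma 4.** *Assume $\lambda_m>\lambda_{m+1}$. There is a constant $\alpha_0\le1$ such that every trajectory in $\Omega$ with $V(z(0))\le\alpha_0$ satisfies $|z(t)-z_\infty|\le e^{-ct}$ for some $z_\infty\in\mathcal M$ and all $t\ge0$.*

*Proof.* Choose coordinates with $G=\operatorname{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Split $Y=(Y_1,Y_2)$ accordingly and put $E=Y^\top Y-\operatorname{diag}(\Lambda_1,0)$. Then
$$4f=|E|^2-2\langle Y_2\Lambda_2,Y_2\rangle .$$
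By Eckart–Young, the right side stays nonnegative when $\Lambda_2$ is replaced by $\lambda_mI$. Thus $2\lambda_m|Y_2|^2\le|E|^2$, and so $4f\ge(\Delta/\lambda_m)|E|^2$.

Write $Y_1=U(Y_1^\top Y_1)^{1/2}$ with $U$ orthogonal. The matrix $Y_*=(U\Lambda_1^{1/2},0)$ minimizes $f$. Since $|(Y_1^\top Y_1)^{1/2}-\Lambda_1^{1/2}|\le|E|/\sqrt{\lambda_m}$, we have $|Y-Y_*|^2\le Cf$. Taylor expansion at $Y_*$ gives
$$f(Y)=\tfrac12\langle\nabla f(Y),Y-Y_*\rangle+O(|Y-Y_*|^3)\le Cr\sqrt f+Cf^{3/2}.$$
For $\alpha_0$ small, this yields $f\le Cr^2$ on $\{V\le\alpha_0\}$. By (6), $\dot V\le-cV$, and hence $r(t)\le C\sqrt{\alpha_0}\,e^{-ct}$. Integrate over $[t,\infty)$ and decrease $\alpha_0$ if necessary. ∎

### A.4 Quiet Trajectories Have an Almost Constant Lateral Spectrum

Let $0<\eta\le1$. A trajectory in $\Omega$ is *$\eta$-quiet* on an interval if the interval has length at least $1$ and $\int r^2\,dt\le\eta^2$ over it. On a long interval, such a trajectory need not stay near its starting point.

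**Lemma 5.** *If a trajectory is $\eta$-quiet on $[0,\ell]$, then for all $t\in[0,\ell]$ and all $k\le m$,*
$$r(t)\le C\eta,\qquad |\mu_k(t)-\mu_k(0)|\le C\sqrt\eta .$$
*The constant does not depend on $\ell$.*

*Proof.* Since $\dot F=JF$, we have $|\frac{d}{dt}r^2|\le Cr^2$. Therefore $\max r^2\le\min r^2+C\int r^2\le C\eta^2$.

Put $S=YY^\top$. For $a>0$, define
$$\varphi(x)=\log\max(x/a,1),\qquad \psi(x)=x\varphi(x)-(x-a)_+ .$$
Then $\psi'=\varphi$, and $\varphi$ is $a^{-1}$-Lipschitz. The function
$$h(Y)=\langle Y\varphi(G),Y\rangle-\operatorname{tr}\psi(S)$$
is continuously differentiable, with gradient $2E$, where $E=Y\varphi(G)-\varphi(S)Y$. Comparing entries in eigenbases of $S$ and $G$ gives
$$|E|\le|YG-SY|/a=|Y\Gamma|/a\le Cr/a .$$
It follows that
$$|\dot h|\le Cr^2/a,\qquad h=\operatorname{tr}(S-aI)_++\langle E,Y\rangle .$$
Thus $\operatorname{tr}(S-aI)_+$ changes by at most $C\eta/a$ between any two times in $[0,\ell]$.

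If $\nu_1\ge\dots\ge\nu_m$ are the eigenvalues of $S$, then
$$\sum_{i\le k}\max(\nu_i,\sqrt\eta)=\min_{a\ge\sqrt\eta}\big(ka+\operatorname{tr}(S-aI)_+\big),$$
with the minimum attained at $a=\max(\nu_k,\sqrt\eta)$. Each of these sums therefore changes by at most $C\sqrt\eta$, and so does each $\nu_k$. Finally, $M=S+O(\eta)$. ∎

### A.5 An Expanding Cone

In Lemmas 6 and 7 and Proposition 1, a level $\alpha\in(0,1]$ is fixed, and $p$ is enlarged so that $p\ge1/\alpha$.

**Lemma 6.** *There is a constant $\omega$ with the following property. Let $z_*\in\Omega$ satisfy $V(z_*)\ge\alpha$ and $r(z_*)\le\omega$, and put*
$$\mathcal U=\{z\in\Omega:\ r(z)\le\omega,\ |\mu_k(z)-\mu_k(z_*)|\le\omega\text{ for all }k\}.$$
*There are a number $\theta\in[c,C]$, a unit vector $\xi_*$ in the space of the state variable $W$, and symmetric operators $Q(z)$ such that $\langle Q(z_*)\xi_*,\xi_*\rangle\ge2$ and*
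$$2\langle Q(z)\xi,J(z)\xi\rangle\ge2\theta\langle Q(z)\xi,\xi\rangle+c|\xi|^2\qquad\text{for all }z\in\mathcal U\text{ and all }\xi. \tag{8}$$
*The map $Q$ is smooth near $\mathcal U$, and is bounded by $C$ and $C$-Lipschitz on $\mathcal U$.*

*Proof.* The constant $\omega$ is chosen last, and no other constant depends on it.

*Step 1: filtering the linearization.* Put
$$\zeta_Y=\xi_Y\Gamma G,\qquad \zeta_W=\xi_WX\Gamma X^\top .$$
By (6), $Y\Gamma=O(r)$. Hence also $G\Gamma-\Gamma G=Y^\top(Y\Gamma)-(Y\Gamma)^\top Y=O(r)$. Multiply the first and third equations of (5) on the right by $\Gamma G$ and $X\Gamma X^\top$, respectively:
$$\begin{aligned}
\tau_Y(J\xi)_Y\,\Gamma G&=\zeta_WX-M\zeta_Y+O(r|\xi|),\\
\tau_W(J\xi)_W\,X\Gamma X^\top&=\zeta_YX^\top-\zeta_W+O(r|\xi|).
\end{aligned} \tag{9}$$

For the network, define
$$\Phi\xi=(\zeta_Y,\zeta_W),\qquad B(\zeta_Y,\zeta_W)=\Big(\frac{\zeta_WX-M\zeta_Y}{\tau_Y},\ \frac{\zeta_YX^\top-\zeta_W}{\tau_W}\Big),$$
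and give the space of all such pairs the squared norm $\tau_Y|\zeta_Y|^2+\tau_W|\zeta_W|^2$.

For the slow flow, (9) says that $\zeta_Y=M^{-1}\zeta_WX+O(r|\xi|)$. Define $\Phi\xi=\zeta_W$ and $B\zeta_W=(M^{-1}\zeta_WC_X-\zeta_W)/\tau_W$, with squared norm $\tau_W|\zeta_W|^2$.

In both cases $B$ is self-adjoint and depends on the state only through $M$. Moreover,
$$\Phi J=B\Phi+O(r),\qquad |\xi_Y\Gamma^2|\le C(|\Phi\xi|+r|\xi|). \tag{10}$$
The second estimate uses $\Gamma^2=\Gamma G-(Y\Gamma)^\top Y$.

*Step 2: the Hessian of $V$.* Differentiate $DV[F]=-\mathcal D_z(F)$ twice in the direction $\xi$. Every term containing $F$ or $DV$ undifferentiated is $O(r|\xi|^2)$. Hence, for a constant $c_1$,
$$-2D^2V[\xi,J\xi]=2\mathcal D_z(J\xi)+O(r|\xi|^2)\ge c_1|J\xi|^2-Cr|\xi|^2. \tag{11}$$
Similarly,
$$D^2V[\xi,\xi]=\rho D^2f[\xi_Y,\xi_Y]+2\mathcal A_z(J\xi)+O(r|\xi|^2),$$
where
$$D^2f[\xi_Y,\xi_Y]=\tfrac12|\xi_Y^\top Y+Y^\top\xi_Y|^2-\langle\xi_Y\Gamma,\xi_Y\rangle .$$
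For $a>0$, the scalar inequality $x\le a+a^{-3}x^4$ gives $\langle\xi_Y\Gamma,\xi_Y\rangle\le a|\xi_Y|^2+a^{-3}|\xi_Y\Gamma^2|^2$. Taking $a=c\kappa$ and using (10), we obtain, for every $\kappa\in(0,1]$,
$$D^2V[\xi,\xi]\ge-\kappa|\xi|^2-C\kappa^{-3}\big(|\Phi\xi|^2+r|\xi|^2\big). \tag{12}$$

*Step 3: a gap in the spectrum of $B$.* Put $\pi(s,\mu)=(\tau_Ys+\mu)(\tau_Ws+1)$. We claim that the positive eigenvalues of $B$ are exactly the positive solutions of the equations
$$\pi(s,\mu_i)=\lambda_j .$$
Let $u_i$ be orthonormal eigenvectors of $M$. For the network, this is the characteristic equation on the invariant plane spanned by $(u_iv_j^\top,0)$ and $(0,u_ix_j^\top)$. On the orthogonal complement of these planes, $B\preceq0$. For the slow flow, the matrices $u_ix_j^\top$ form an eigenbasis, with eigenvalues given by the same equation. This proves the claim. In both cases $\partial_s\pi\ge c$ for $s\ge0$, and $\partial_s\pi\le C$ for $0\le s\le C$.

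Now work at $z_*$. For small $\omega$, (6) gives $f\ge\alpha/(2\rho)$. Since $\langle YG,Y\rangle-|YY^\top|^2=\langle Y\Gamma,Y\rangle=O(r)$, formula (1) gives
$$4f=\sum_{i\le m}(\lambda_i^2-\mu_i^2)+O(r).$$
So there are an index $k\le m$ and a constant $h\le\Delta/3$ with $\lambda_k\ge\mu_k+3h$.

Consider the interval
$$I=\{s\ge0:\ \lambda_k-2h\le\pi(s,\mu_m)\le\lambda_k-h\}.$$
Because $\pi(0,\mu_m)\le\lambda_k-3h$, it lies in $[c,C]$ and has length at least $c$. If $s\in I$ and $\pi(s,\mu_i)=\lambda_j$, then $\lambda_j\ge\lambda_k-2h>\lambda_m-\Delta$. Thus $\lambda_j$ equals one of $\lambda_1,\dots,\lambda_m$. It follows that $I$ contains at most $m^2$ distinct eigenvalues of $B(z_*)$. Choose $\theta$ and a constant $g\le1$ such that $(\theta-2g,\theta+2g)\subset I$ contains none of them.

For $z\in\mathcal U$, aligning the eigenbases of $M(z)$ and $M(z_*)$ shows that $B(z)$ is orthogonally equivalent to $B(z_*)+O(\omega)$. For small $\omega$, its spectrum therefore avoids $(\theta-g,\theta+g)$.

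Let $P_+(z)$ and $P_-(z)$ be its spectral projections above and below $\theta$. The projection $P_+$ is the resolvent integral over the fixed circle with diameter $[\theta,1+\sup_\Omega\|B\|]$. This circle stays at distance at least $g$ from the spectrum. Hence $P_\pm$ are smooth near $\mathcal U$ and $C$-Lipschitz on $\mathcal U$.

*Step 4: the vector $\xi_*$.* Again work at $z_*$. Choose a unit vector $v\in\operatorname{span}(v_1,\dots,v_k)$ orthogonal to the $k-1$ leading eigenvectors of $Y^\top Y$. Then
$$v^\top\Gamma v\ge\lambda_k-\mu_k-Cr\ge h .$$
Let $w=\sum_{j\le k}\lambda_j^{-1/2}\langle v,v_j\rangle x_j$, so that $w^\top X=v^\top$ and $|w|\le C$. Let $\xi$ be the tangent vector that changes only the state variable $W$, with $\xi_W=u_mw^\top$.

For $j\le k$, the positive solution $s_j$ of $\pi(s,\mu_m)=\lambda_j$ lies to the right of $I$. A corresponding eigenvector of $B$ is
$$\Big(\frac{\tau_Ws_j+1}{\sqrt{\lambda_j}}\,u_mv_j^\top,\ u_mx_j^\top\Big),$$
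with the first component omitted for the slow flow. These $k$ vectors are orthogonal and have norms at most $C$. Their inner products with $\Phi\xi$ are $\tau_W\sqrt{\lambda_j}\,v^\top\Gamma v_j$. Also,
$$\sum_{j\le k}(v^\top\Gamma v_j)^2\ge(v^\top\Gamma v)^2\ge h^2 .$$
By Bessel's inequality, $\xi_*=\xi/|\xi|$ satisfies $|P_+\Phi\xi_*|\ge c$.

*Step 5: the quadratic form.* For constants $A_+\ge A_-$ and $\kappa$, set
$$\langle Q\xi,\xi\rangle=\big(A_+|P_+\Phi\xi|^2-A_-|P_-\Phi\xi|^2\big)-D^2V[\xi,\xi]-4\kappa|\xi|^2 .$$
We estimate the contributions of the three terms to $2\langle Q\xi,J\xi\rangle-2\theta\langle Q\xi,\xi\rangle$.

- By (10) and the spectral gap, the first contributes at least $2gA_-|\Phi\xi|^2-CA_+r|\xi|^2$.
- By (11) and (12), the second contributes at least $c_1|J\xi|^2-2\theta\kappa|\xi|^2-C_1\kappa^{-3}(|\Phi\xi|^2+r|\xi|^2)$, for a constant $C_1$.
- By Young's inequality, the third contributes at least $4\theta\kappa|\xi|^2-4\kappa\theta^{-1}|J\xi|^2$.

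Choose the constants in the following order. First take $\kappa\le\min(1,c_1\theta/4)$, and then $A_-\ge C_1\kappa^{-3}/(2g)$. Next, using Step 4, take $A_+$ so large that $\langle Q(z_*)\xi_*,\xi_*\rangle\ge2$. The three contributions now sum to at least $(2\theta\kappa-Cr)|\xi|^2$. Taking $\omega$ small gives (8). The regularity of $Q$ follows from that of $P_\pm$, $\Phi$ and $D^2V$. ∎

### A.6 Quiet Non-Optimal States Form a Thin Set

**Lemma 7.** *There is a constant $\eta$ with the following property. Suppose that $V(z_*)\ge\alpha$ and that the trajectory from $z_*\in\Omega$ is $\eta$-quiet on $[0,\ell]$. Let $\xi_*$ be given by Lemma 6. Suppose that $z,\tilde z\in\Omega$ lie within $\eta$ of $z_*$, that their trajectories are $\eta$-quiet on $[0,\ell]$, and that*
$$\operatorname{dist}(\tilde z-z,\mathbb R\xi_*)\le\eta\,|\tilde z-z| .$$
*Then $|\tilde z-z|\le e^{-\eta\ell}$.*

*Proof.* For small $\eta$, Lemma 5 shows that Lemma 6 applies to $z_*$ and that $z(t)\in\mathcal U$ throughout $[0,\ell]$. Assume $\tilde z\ne z$, and put
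$$\xi(t)=\tilde z(t)-z(t),\qquad q(t)=\langle Q(z(t))\xi(t),\xi(t)\rangle .$$
The hypotheses give $q(0)\ge(2-C\eta)|\xi(0)|^2\ge|\xi(0)|^2$.

While $|\xi|\le c$, we have $\dot\xi=J\xi+O(|\xi|^2)$. Also $\frac{d}{dt}Q(z(t))=O(\eta)$. By (8), there are constants $c_2,c_3\le1$, independent of the small constant $\eta$, such that
$$\dot q\ge2\theta q+c_2|\xi|^2\qquad\text{as long as }|\xi|\le c_3. \tag{13}$$
In particular, $q$ stays positive during this time.

Both trajectories are quiet, so $|\dot\xi|\le C\eta$. Hence $\dot q\le C\eta|\xi|$ during the same time. Comparing with (13) gives $|\xi|\le C\eta$, which is less than $c_3$ for small $\eta$. By continuity, (13) and the bound $|\xi|\le C\eta$ hold on all of $[0,\ell]$. Therefore
$$|\xi(0)|^2\le q(0)\le e^{-2\theta\ell}q(\ell)\le C\eta^2e^{-2\theta\ell}\le e^{-2\eta\ell}$$
for small $\eta$. ∎

## Appendix B. Proofs of the Results in Section 5

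### B.1 Proof of Theorem 1

We first prove a tail bound that does not require $\lambda_m>\lambda_{m+1}$.

**Proposition 1.** *If $z_0$ is $\sigma$-diffuse, then for all $t\ge0$,*
$$\mathbb P\big(z_0\in Z_R,\ V(z(t))\ge\alpha\big)\le C\big(\sqrt d+1/\sigma\big)\exp(-e^{-C}t).$$

*Proof.* Take $\eta$ from Lemma 7. Let $L\ge1$ be a constant bounding $DF$ and $D^2F$ on a $c$-neighborhood of $\Omega$. By Lemma 3, there is an integer constant $N$ such that $\int_0^\infty r^2<N\eta^2$ along every trajectory in $\Omega$. Put
$$K=1+10L/\eta,\qquad t_j=K^{j-N}t\quad(0\le j\le N).$$
Note that $K^N\le e^C$. We may assume that $t_0$ exceeds a large constant, since otherwise the claim holds trivially after enlarging $C$.

Let $E_j$ be the closed set of initial states in $Z_R$ whose trajectory satisfies $V(z(t_j))\ge\alpha$ and is $\eta$-quiet on $[t_j,t_{j+1}]$. At least one of the $N$ windows is quiet, and $V$ is nonincreasing. So the event in question implies $z_0\in\bigcup_{j<N}E_j$.

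Fix $j$, and write $u=t_j$ and $s=e^{-4Lu}$. Let $\mathcal B$ be a ball of radius $s$ containing a point $y_*\in E_j$. Let $\xi_*$ be the vector associated with $z_*=y_*(u)$. Let $\Psi$ be the solution operator over $[0,u]$ of the linearized equation along $y_*(\cdot)$.

Consider $y,\tilde y\in E_j\cap\mathcal B$ on a common line parallel to $\Psi^{-1}\xi_*$. By Grönwall's inequality, the three trajectories are within $2se^{Lt'}\le2e^{-3Lu}$ of each other at each time $t'\le u$. The difference $\xi(t')=\tilde y(t')-y(t')$ therefore satisfies
$$e^{-Lt'}|\xi(0)|\le|\xi(t')|\le e^{Lt'}|\xi(0)|,\qquad |\dot\xi-J(y_*(t'))\xi|\le2Lse^{Lt'}|\xi| .$$
Variation of constants gives
$$|\xi(u)-\Psi\xi(0)|\le2se^{2Lu}|\xi(0)|\le2e^{-Lu}|\xi(u)|\le\eta|\xi(u)| .$$
Since $\Psi\xi(0)\in\mathbb R\xi_*$, Lemma 7 applies at time $u$ with $\ell=10Lu/\eta$. It yields $|\xi(u)|\le e^{-10Lu}$, and hence $|\xi(0)|\le e^{-9Lu}\le s^2$.

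By Lemma 1, $E_j$ occupies a fraction at most $\sqrt d\,s$ of every ball of radius $s$. Let $U$ be uniform on the centered ball of radius $s$ and independent of $z_0$. Conditioning first on $U$ and then on $z_0$ gives
$$\mathbb P(z_0\in E_j)\le\mathbb P(z_0+U\in E_j)+s/\sigma\le(\sqrt d+1/\sigma)\,s .$$
Finally, sum over $j$ and use $s\le\exp(-4LK^{-N}t)$. ∎

To prove Theorem 1, take $\alpha=\alpha_0$ from Lemma 4. Since $d\ge2$, the bound of Proposition 1 is at most $\delta$ at the stated time $t_*$, after enlarging the constant. Whenever $z_0\in Z_R$ and $V(z(t_*))<\alpha_0$, Lemma 4 shows that the trajectory settles by time $t_*$. ∎

### B.2 Proof of Theorem 2

Let $\hat z=(Yv_1,Wx_1)$ for the network and $\hat z=Wx_1$ for the slow flow. This is an orthogonal projection of the state onto $k\le2m$ coordinates. By (2), $\hat z$ solves a homogeneous linear equation with coefficients bounded by $C$. Moreover, $F$ is $C$-Lipschitz on $\Omega$ and vanishes on $\mathcal M$. Hence
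$$|\hat z(t)|\le e^{Ct}|\hat z_0|,\qquad \operatorname{dist}(z(t),\mathcal M)\ge e^{-Ct}\operatorname{dist}(z_0,\mathcal M). \tag{14}$$
On $\mathcal M$ we have $|\hat z|\ge|Wx_1|=\lambda_1$.

Since $\mathbb E|\hat z_0|^2\le s^2k/d$, Markov's inequality gives $|\hat z_0|\le2s\sqrt{k/d}$ with probability at least $3/4$. The density of $\hat z_0$ is radially nonincreasing. By scaling, the event
$$|\hat z_0|\le u:=2s\sqrt{k/d}\,(2\delta)^{1/k}$$
has probability at least $3\delta/2$.

The smallness hypotheses give $u,\varepsilon\le\lambda_1/2$. On this event, therefore, $\operatorname{dist}(z_0,\mathcal M)\ge\lambda_1/2$. If also $\operatorname{dist}(z(t),\mathcal M)\le\varepsilon$, then (14) forces both $e^{Ct}u\ge\lambda_1/2$ and $e^{Ct}\varepsilon\ge\lambda_1/2$. Consequently,
$$2Ct\ge\log\frac{\lambda_1^2}{4u\varepsilon}\ge\log\frac{(\sqrt d/s)^{1/2}}{\delta^{1/k}\varepsilon}\ge\frac1{4m}\log\frac d{s\delta\varepsilon},$$
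where the middle inequality uses $s/\sqrt d\le c$. ∎

### B.3 Proof of Theorem 3

Take $\alpha=\alpha_0/2$ and the corresponding $\eta$ from Lemma 7. With $c$ as in the first inequality of (6), choose an integer constant $N$ such that $cN\eta^2>1+\sup_\Omega V$.

For $s$ below a small constant, Lemma 2 shows that the perturbed trajectory stays in $\Omega$. We may also arrange that $2s\le\eta$ and that the $N$ perturbations together raise $V$ by at most $\alpha$. By the choice of $N$, at least one of the $N$ periods of length $\ell$ following a perturbation is then $\eta$-quiet.

Call a period *bad* if it is $\eta$-quiet and starts with $V\ge\alpha$. Condition on the state just before a perturbation. If some value of the perturbation produces a bad period, let $z_*$ be the resulting state. The vector $\xi_*$ lies in the space of perturbations. By Lemma 7, the perturbations producing a bad period meet each line parallel to $\xi_*$ in a set of diameter at most $e^{-\eta\ell}$.

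By Lemma 1 and a union bound, some period is bad with probability at most
$$N\sqrt{mn}\,e^{-\eta\ell}/s\le\delta .$$
If no period is bad, a quiet period starts with $V<\alpha$. Then $V(z(N\ell))\le2\alpha=\alpha_0$, and Lemma 4 applies. ∎

### B.4 Proof of Theorem 4

Every initial state lies in some $Z_R$. Lemma 2 therefore gives global existence and part 2.

For convergence, let $\bar z$ be a limit point of a trajectory. The function $V$ is real analytic near $\bar z$. The Łojasiewicz inequality (see [12]) provides $\gamma\in(0,1)$ and $A>0$ such that $|V-V(\bar z)|^\gamma\le A|\nabla V|$ near $\bar z$. If $V$ reaches $V(\bar z)$ in finite time, the trajectory is constant from then on. Otherwise, (6) gives, near $\bar z$,
$$-\tfrac{d}{dt}\big(V-V(\bar z)\big)^{1-\gamma}\ge c(1-\gamma)A^{-1}|\dot z| .$$
This bounds the remaining length of the trajectory once it is close to $\bar z$. Hence the trajectory converges to $\bar z$, which must be an equilibrium.

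Now apply Proposition 1 to a standard Gaussian $z_0$ and let $t\to\infty$. For each $R$ and $\alpha$, the initial states in $Z_R$ with $\lim V\ge\alpha$ form a null set. A countable union over $R$ and $\alpha$ completes part 1.

For part 3, consider an equilibrium of the slow flow. There $W=YX^\top$, $M=YY^\top$ and $Y\Gamma=0$. Hence $|W|^2=\langle YG,Y\rangle=|M|^2$, and by (1),
$$S_3(W)=-|M|^2=4f(Y)-\sum_{j\le m}\lambda_j^2 .$$
The function $S_3$ decreases along every nonconstant trajectory, and every trajectory converges. Thus $S_3\ge-\sum_{j\le m}\lambda_j^2$ on full-rank matrices, with equality exactly on $\mathcal M$.

A matrix of rank $k<m$ has only $k$ nonzero rows after left multiplication by an orthogonal matrix, which preserves $S_3$. The same bound with $k$ in place of $m$ gives $S_3\ge-\sum_{j\le k}\lambda_j^2$. So such a matrix is not a global minimizer.

Finally, at an equilibrium $z_*\notin\mathcal M$ we have $V(z_*)>0$ and $r(z_*)=0$. By Lemma 6, the solution $\xi(t)=e^{tJ(z_*)}\xi_*$ satisfies $\langle Q(z_*)\xi(t),\xi(t)\rangle\ge2e^{2\theta t}$. The symmetric operator $J(z_*)=-\nabla^2S_3(z_*)$ therefore has a positive eigenvalue. ∎
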